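\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,600pt},centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Normal moments on the hypercube and jointly optimal designs]{Normal moments on the hypercube and jointly optimal designs for regression with strongly varying random slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a centered normal vector with covariance matrix at most the identity has the same moments up to order $t\ge2$ as a random vector whose coordinates are bounded by $C\sqrt{t\log t}$. The bound does not depend on the dimension and is optimal up to the factor $\sqrt{\log t}$. The case $t=2$ is a problem of Olevskii, recently solved by Liehr, Taylor and Yu. We apply the result to multiple linear regression on the hypercube with correlated normal random coefficients and one observation per unit. Suppose that the intercept is uncorrelated with the slopes, and that the smallest eigenvalue of the dispersion matrix of the slopes is at least $Cr^2\log(r+1)$ times the variance of the intercept. Then one approximate design is locally $D$-optimal for the mean, for the dispersion matrix and for departures from normality up to order $r\ge 2$, whatever the number of factors.
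\end{abstract}

\maketitle

\section{Introduction}

Random coefficient regression describes how the effects of experimental factors vary between subjects. The dispersion matrix $D$ of the coefficients, and the shape of their distribution, are therefore often of as much interest as their mean. If each subject is observed only once, all of these have to be recovered from the way in which the distribution of the response changes over the design region.

For estimating the mean in regression on the hypercube $[-1,1]^K$, Gra{\ss}hoff, Doebler, Holling and Schwabe \cite{GDHS} found $D$-optimal designs for uncorrelated coefficients. Gra{\ss}hoff, Holling, R\"ottger and Schwabe \cite{GHRS} treated equi-correlated slopes. They showed that a design with an interior support point is optimal exactly when its information matrix is $D^{-1}/(K+1)$, in which case nothing is lost by confining the experiment to the hypercube. This paper asks when the same happens for arbitrary correlations and for all moments of the coefficients up to order $r$. We call the designs with this property \emph{spherical of order $r$}. As Section~\ref{s:setup} explains, they are optimal for all these parameters at once.

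Their existence is a moment problem. One has to reproduce the moments of a correlated normal vector, up to order $t=2r$, by a vector with bounded coordinates. For $t=2$, Olevskii asked whether a bound independent of the dimension is possible for all covariance matrices $\Sigma\preceq I$; see \cite[Remark~3.7]{Pisier}. Kashin and Szarek \cite{KS} showed that it is not enough to bound the diagonal of $\Sigma$. Liehr, Taylor and Yu \cite{LTY} answered the question with the sharp bound $1$, and realizations on few atoms of equal mass were then found in \cite{Gram}. The proof in \cite{LTY} applies a theorem of Ball and Prodromou \cite{BP} on the positive eigenspace of a quadratic form, a step which has no counterpart for polynomials of higher degree. We know of no earlier dimension-free bound for any $t\ge4$.

Our main result, Theorem~\ref{t:moments}, gives such a bound for every order: if $\Sigma\preceq I$, then $\NN(0,\Sigma)$ has the same moments up to order $t$ as a random vector $X$ with
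\[
\max_k|X_k|\le C\sqrt{t\log t}.
\]
A bound of order $\sqrt t$ is necessary already in dimension one. Section~\ref{s:cumulants} prepares the proof with dimension-free estimates for cumulant tensors. In Section~\ref{s:moments} we truncate the normal vector and then remove the resulting error by an iteration in which higher cumulants are exchanged for a bounded random change of the covariance matrix. Section~\ref{s:designs} deduces that spherical designs of order $r$ exist once the dispersion of the slopes exceeds the smallest response variance by a factor of order $r^2\log(r+1)$, after rescaling for the position of the point of smallest variance (Theorem~\ref{t:design}). The order $r^2$ cannot be improved. For uncorrelated coefficients and $r=2$ we find the exact region of existence, and for equi-correlated slopes we find it up to a factor of order $\log(r+1)$. Open questions are collected in Section~\ref{s:discussion}.

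\section{General setup}\label{s:setup}

Unit $i$ is observed once, at a setting $x_i\in\mathcal X=[-1,1]^K$, and yields
\[
Y_i=f(x_i)^Tb_i,\qquad f(x)=(1,x_1,\dots,x_K)^T .
\]
The coefficient vectors $b_i$ are independent copies of a vector $b$, and the observational error is included in the random intercept. Designs are approximate designs, that is, finitely supported probability measures $\xi$ on $\mathcal X$. Optimality is local at $b\sim\NN(\beta,D)$, where $D$ is positive definite. We write
\[
b=\beta+D^{1/2}z,\qquad \sigma^2(x)=f(x)^TDf(x),\qquad u(x)=D^{1/2}f(x)/\sigma(x).
\]
Thus $u(x)$ is a unit vector in $\RR^{K+1}$, and the standardized response is $\langle u(x),z\rangle$.

The Hermite tensors $\He_m$ are the symmetric tensors defined by
\[
e_v(z):=\exp\big(\langle v,z\rangle-|v|^2/2\big)=\sum_{m\ge0}\frac1{m!}\langle \He_m(z),v^{\otimes m}\rangle .
\]
Consider a regular family of distributions for $b$ whose scores at $\NN(\beta,D)$ form a basis of the centered polynomials of degree at most $r$. For $r=1$ we may take the parameter to be $\beta$, and for $r=2$ to be $(\beta,D)$. For larger $r$, an example is given by the densities of Gallant and Nychka \cite{GN}, which are proportional to a squared polynomial times a normal density.

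A score has the form $\sum_{j=1}^r\langle T_j,\He_j(z)\rangle$ with symmetric tensors $T_j$. The corresponding score of an observation at $x$ is its conditional expectation given the response, namely $\sum_j\langle T_j,u(x)^{\otimes j}\rangle\He_j(\langle u(x),z\rangle)$. Hence the Fisher information of $\xi$ is block diagonal, with blocks
\[
\langle T,M_j(\xi)T\rangle=j!\int\langle T,u(x)^{\otimes j}\rangle^2\,\xi(dx),\qquad j=1,\dots,r .
\]
The block $M_1$ belongs to the mean, $M_2$ to the dispersion matrix, $M_3$ to the skewness, and so on.

\begin{defn}
Let $\omega$ be the uniform distribution on the unit sphere of $\RR^{K+1}$. A design $\xi$ is \emph{spherical of order $r$} if
\[
\int u(x)^{\otimes 2r}\,\xi(dx)=\int u^{\otimes 2r}\,\omega(du).
\]
\end{defn}

For $r=1$ this is the matrix equation of \cite[Theorem~4.4]{GHRS}. If $x$ may range over all of $\RR^K$, a multivariate Cauchy distribution satisfies the equation for every $r$. The difficulty lies entirely in the bounded design region.

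\begin{lemma}\label{l:optimal}
A spherical design of order $r$ maximizes every concave function of $(M_1,\dots,M_r)$ that is invariant under orthogonal transformations of $\RR^{K+1}$. In particular it maximizes each $\det M_j$, $j\le r$, and the determinant of the full information matrix. If such a design exists, then every design maximizing the latter determinant is spherical of order $r$.
\end{lemma}

\begin{proof}
Let $M_j^\circ$ be the positive definite blocks obtained when $u$ has distribution $\omega$. Contracting pairs of indices shows that a spherical design has $M_j=M_j^\circ$ for all $j\le r$. For an arbitrary design, the average of the transformed blocks over the orthogonal group is $(M_1^\circ,\dots,M_r^\circ)$. Concavity gives the first claim. By strict concavity of $\log\det$, all maximizers of the full determinant have the same information matrix, and $M_r$ determines the moments of order $2r$.
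\end{proof}

\section{Cumulants of functions of a normal vector}\label{s:cumulants}

In this section and the next, $t\ge4$ is an integer and $G$ is a standard normal vector in $\RR^K$. The letter $C$ denotes absolute constants. We write
\[
a\lesssim b\quad\text{if}\quad a\le t^{Ct}\,b .
\]
No constant depends on $K$. We denote the Euclidean norm of a tensor by $|\cdot|$, the $L^q$ norm of a random variable by $\|\cdot\|_q$, and the largest absolute coordinate of a vector by $\|\cdot\|_\infty$.

\subsection{A norm on tensors}
Let $T$ be a tensor of order at least two over $\RR^K$. Dividing its index positions into two nonempty sets, the inputs and the outputs, turns $T$ into a matrix, called a \emph{flattening}. Let $\|T\|$ be the largest operator norm of a flattening. Norms of this kind appear in the Khintchine inequalities of Haagerup and Pisier \cite{HP}.

For matrices, $\|\cdot\|$ is the operator norm. Symmetrization does not increase $\|T\|$, applying a matrix $S$ to one index multiplies it by at most $\|S\|$, and $|T|\le\sqrt K\|T\|$. For a polynomial $P(\theta)=\sum_{j=2}^t\langle P_j,\theta^{\otimes j}\rangle$ with symmetric $P_j$, we put $\|P\|=\sum_j\|P_j\|$.

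The next lemma uses the device of orienting a graph, as in Mingo and Speicher \cite{MS}.

\begin{lemma}\label{l:network}
Place tensors $T_1,\dots,T_q$, $q\ge2$, at the vertices of a connected multigraph without loops, and contract one pair of indices along each edge. If every $T_\alpha$ keeps at least one free index, then the resulting tensor has norm at most $\prod_\alpha\|T_\alpha\|$.
\end{lemma}

\begin{proof}
Fix a flattening of the result. Let $\mathcal I$ be the set of vertices whose free indices are all inputs, and $\mathcal O$ the set of those whose free indices are all outputs. Neither set contains every vertex. List first the vertices of $\mathcal I$, by decreasing distance from the complement of $\mathcal I$. Then list the vertices in neither set, and finally those of $\mathcal O$, by increasing distance from the complement of $\mathcal O$. Direct all edges forward in this list.

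Every vertex of $\mathcal I$ now has an outgoing edge, and every vertex of $\mathcal O$ has an incoming edge. So each $T_\alpha$ has at least one input and one output. Up to permutations of tensor factors, the given flattening is a product of $q$ matrices, each a flattening of one $T_\alpha$ tensored with an identity.
\end{proof}

\subsection{Hermite coefficients}
For a tensor-valued function $F$ of polynomial growth, let $F^{(m)}=\EE[F(G)\otimes\He_m(G)]$. Integration by parts gives $F^{(m)}=(\nabla F)^{(m-1)}$ when $F$ is locally Lipschitz and $\nabla F$ has polynomial growth. For $|\rho|\le1$, the averaging operator
\[
O_\rho F(g)=\EE F\big(\rho g+\sqrt{1-\rho^2}\,G\big)
\]
multiplies $F^{(m)}$ by $\rho^m$. If $F$ is matrix-valued, or vector-valued and centered, we define
\[
[F]=\sum_{m\ge0}\frac{t^m}{\sqrt{m!}}\,\|F^{(m)}\| ,
\]
omitting the term $m=0$ in the second case. We identify $F$ with the random variable $F(G)$ and write $\kappa(F_1,\dots,F_q)$ for the joint cumulant tensor.

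\begin{lemma}\label{l:cumulant}
For $2\le q\le t$ we have $\|\kappa(F_1,\dots,F_q)\|\le\prod_\alpha[F_\alpha]$.
\end{lemma}

\begin{proof}
Assume that all $[F_\alpha]$ are finite. By hypercontractivity \cite[Theorem~5.10]{Janson}, the $m$th term of the Hermite series of an entry of $F_\alpha$ has $L^t$ norm at most $t^{m/2}\sqrt K\|F_\alpha^{(m)}\|/\sqrt{m!}$. The series therefore converges in $L^t$, and we may assume that the $F_\alpha$ are polynomials.

The diagram formula \cite[Chapter~7]{PT} expresses the cumulant as a sum over connected multigraphs on $\{1,\dots,q\}$ without loops. A multigraph with edge multiplicities $m_{\alpha\alpha'}$ and degrees $m_\alpha$ contributes the contraction of the tensors $F_\alpha^{(m_\alpha)}$, divided by $\prod_{\alpha<\alpha'}m_{\alpha\alpha'}!$. By Lemma~\ref{l:network}, this contribution has norm at most
\[
\prod_\alpha\Big(\|F_\alpha^{(m_\alpha)}\|\prod_{\alpha'\ne\alpha}(m_{\alpha\alpha'}!)^{-1/2}\Big).
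\]
We enlarge the sum by dropping the requirement $m_{\alpha\alpha'}=m_{\alpha'\alpha}$, after which it factorizes. For fixed $m_\alpha=m$, the inner products sum to at most $(q-1)^m/\sqrt{m!}$ by the multinomial theorem.
\end{proof}

Let $L$ be a function of polynomial growth whose values are linear maps between two Euclidean spaces. We write $L^{(i,k)}$ for $L^{(i+k)}$, read as a linear map with $i$ Hermite indices added to the output and $k$ added to the input.

\begin{lemma}\label{l:multiplier}
Let $U$ range over the vector-valued polynomials in $G$ of degree at most $k$.
\begin{itemize}
\item[(i)] If $\|LU\|_2\le\ell\|U\|_2$ for all $U$, then $\|L^{(i,k)}\|_\op\le\ell\sqrt{2^{i+k}(i+k)!}$ for all $i$.
\item[(ii)] If $L$ is a polynomial of degree at most $t$ and $\|L^{(i,j)}\|_\op\le\ell$ for all $i,j$, then $\|LU\|_2\le e^2\ell\,(k+t)^{t/2}\|U\|_2$ for all $U$.
\end{itemize}
\end{lemma}

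\begin{proof}
(i) We have $\|\langle B,\He_j\rangle\|_2\le\sqrt{j!}\,|B|$. By the Cauchy--Schwarz inequality, the map $\EE[\He_{i'}\otimes L\otimes\He_{k'}]$ therefore has norm at most $\ell\sqrt{i'!\,k'!}$ for $k'\le k$. Now compare the terms of bidegree $(i,k)$ in the identity $\EE[Le_{v+w}]=e^{-\langle v,w\rangle}\EE[e_vLe_w]$. A factor $\langle v,w\rangle^l$ corresponds to tensoring with an identity, so
\[
\|L^{(i,k)}\|_\op\le\ell\sum_l\frac{i!\,k!}{l!\sqrt{(i-l)!\,(k-l)!}}
=\ell\sqrt{i!\,k!}\sum_l\sqrt{\tbinom il\tbinom kl}\le\ell\sqrt{2^{i+k}\,i!\,k!}.
\]

(ii) For every polynomial $U'$, integration by parts and the Leibniz rule give
\[
\EE\langle U',LU\rangle=\sum_{i+j\le t}\frac1{i!\,j!}\,\EE\big\langle\nabla^iU',L^{(i,j)}\nabla^jU\big\rangle .
\]
A polynomial $h$ of degree at most $n$ satisfies $\|\nabla^jh\|_2\le n^{j/2}\|h\|_2$. Apply this to $U$ and to $U'=LU$, both of degree at most $k+t$.
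\end{proof}

\section{Normal moments on the hypercube}\label{s:moments}

For formal power series, $\equiv$ means equality of all terms of degree at most $t$. Expectations of such series are taken term by term. Throughout, $A$ is a $K\times K$ matrix.

\subsection{Truncation}
We first match the normal moments approximately. The iterated use of the Poincar\'e inequality in the following proof is an idea found in Kothari and Steinhardt \cite{KSt}.

\begin{lemma}\label{l:truncation}
Let $\|A\|\le1$ and $R\ge2$. There is an even convex function $W:\RR^K\to[0,\infty]$ such that a vector $Y$ with density proportional to $\exp(-|y|^2/2-W(y))$ satisfies $\|AY\|_\infty\le R$ and
\[
\log\EE e^{\langle Y,\theta\rangle}\equiv\tfrac12|\theta|^2-\Psi(\theta),\qquad\|\Psi\|\lesssim e^{-(R-1)^2/8},
\]
where $\Psi$ has terms of degrees $2,\dots,t$.
\end{lemma}

\begin{proof}
Let $\phi(s)=(|s|-R+1)_+^4/(R-|s|)$ for $|s|<R$, and $\phi(s)=\infty$ otherwise. Put $W(y)=\sum_k\phi((Ay)_k)$. The function $\phi''$ is nonnegative and nondecreasing in $|s|$. We use two known properties of the distribution of $Y$. It satisfies the Poincar\'e inequality $\operatorname{Var}h\le\EE|\nabla h|^2$ \cite{BL}. Being log-concave, it also satisfies $\|h\|_4\le(Ct)^t\|h\|_2$ for polynomials $h$ of degree at most $t$ \cite{CW}.

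\emph{Step 1: the Hessian of $W$ is small on polynomials.} The rows of $A$ have length at most one. By Pr\'ekopa's theorem, each coordinate $s_k=(AY)_k$ that belongs to a nonzero row has a density of the form $e^{-\phi(s)-s^2/2}h_k(s)$, with $h_k$ even and log-concave. In particular $h_k$ is nonincreasing in $|s|$. Chebyshev's association inequality yields
\[
\EE\,\phi''(s_k)^4\le\frac{\int_{-R}^R\phi''(s)^4e^{-\phi(s)-s^2/2}\,ds}{\int_{-R}^Re^{-\phi(s)-s^2/2}\,ds}\le Ce^{-(R-1)^2/2}.
\]
We have $\nabla^2W=A^T\diag(\phi''(s_k))A$. Hence every vector-valued polynomial $U$ in $Y$ of degree at most $t$ satisfies
\begin{equation}\label{eq:hessian}
\|\nabla^2W\,U\|_2^2\le\sum_k\|\phi''(s_k)\|_4^2\,\|(AU)_k\|_4^2\le\eta^2\|U\|_2^2,
\end{equation}
for a number $\eta\lesssim e^{-(R-1)^2/8}$.

\emph{Step 2: two expansions.} Put $\chi_v=e^{\langle v,Y\rangle}/\EE e^{\langle v,Y\rangle}$ and $\mu(v)=\EE[\chi_v\nabla W]$. Define random tensors $a_m$ of order $m$ and $\tilde a_m$ of order $m+1$ by
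\[
\chi_v=\sum_m a_m[v^{\otimes m}],\qquad(\nabla W-\mu(v))\chi_v=\sum_m\tilde a_m[v^{\otimes m}],
\]
both symmetric in the indices contracted with $v$. Then $a_0=1$, and all the other $a_m$ and all $\tilde a_m$ are centered. We claim that for deterministic tensors $B$ and $m<t$,
\begin{equation}\label{eq:appell}
\|\langle a_m,B\rangle\|_2\le|B|,\qquad\|\langle\tilde a_m,B\rangle\|_2\le(m+1)\eta\,|B| .
\end{equation}
We may assume that $B$ has the same symmetry. Let $B_l$ be obtained by fixing its last index at $l$. The gradient of $\chi_v$ with respect to $Y$ is $v\chi_v$, and so
\[
\partial_l\langle a_m,B\rangle=\langle a_{m-1},B_l\rangle,\qquad
\partial_l\langle\tilde a_m,B\rangle=\big(\nabla^2W\,B[a_m]\big)_l+\langle\tilde a_{m-1},B_l\rangle ,
\]
where the last term is absent for $m=0$. Both bounds in \eqref{eq:appell} now follow by induction from the Poincar\'e inequality. For the second we use \eqref{eq:hessian} with $U=B[a_m]$.

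\emph{Step 3: the cumulants.} Integration by parts shows that $\mu(v)=v-\nabla\log\EE e^{\langle v,Y\rangle}$. Thus $\mu$ agrees with $\nabla\Psi$ up to degree $t-1$. The linear term of $\Psi$ vanishes by symmetry. Moreover,
\begin{equation}\label{eq:quotient}
\mu(v+w)-\mu(v)=\frac{\EE[(\nabla W-\mu(v))\chi_v\chi_w]}{\EE[\chi_v\chi_w]} .
\end{equation}
Read each term of bidegree $(i,k)$, with $i+k<t$, as a matrix whose inputs are the $k$ indices belonging to $w$. The operator norm is then submultiplicative under products of terms. By \eqref{eq:appell}, the terms $\EE[\tilde a_i\otimes a_k]$ of the numerator have norm at most $t\eta$. The denominator is $1$ plus terms with $i,k\ge1$, each of norm at most one. So the norms of the terms of \eqref{eq:quotient} are bounded by the coefficients of
\[
\frac{t\eta}{(1-x)(1-y)}\Big(1-\frac{xy}{(1-x)(1-y)}\Big)^{-1}=\frac{t\eta}{1-x-y},
\]
which are $t\eta\binom{i+k}k$. For $k\ge1$ and $j=i+k+1$, the term of bidegree $(i,k)$ on the left of \eqref{eq:quotient} is $j\binom{j-1}k$ times the flattening of $\Psi_j$ with $k$ inputs. Therefore $\|\Psi_j\|\le t\eta/j$ for $2\le j\le t$.
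\end{proof}

\subsection{Bounded functions of a normal vector}
To correct the error $\Psi$ we need bounded substitutes for $G$ and for matrix-valued polynomials in $G$.

\begin{lemma}\label{l:vector}
Let $\|A\|\le1$ and let $n\ge1$ be an integer. There is a centered function $Z=Z(G)$ with values in $\RR^K$ such that $\|AZ\|_\infty\le Ctn$ and $[Z-G]\le8tn2^{-n}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:truncation} with $t=4$ and an absolute constant $R$, so large that $\operatorname{Cov}Y\succeq I/2$. By Caffarelli's contraction theorem \cite{Caf}, $Y$ is distributed as $F_0(G)$, where $F_0$ is a $1$-Lipschitz gradient of a convex function. Thus $0\preceq\nabla F_0\preceq I$. With the Gaussian Poincar\'e inequality this gives
\[
B:=F_0^{(1)}=\EE\nabla F_0\succeq\EE(\nabla F_0)^2\succeq\operatorname{Cov}Y\succeq I/2 .
\]
Put $S=(2B)^{-1}$ and $F(g)=2\,\EE F_0\big(Sg+(I-S^2)^{1/2}G\big)$. Then $F$ is centered and $2$-Lipschitz, $\|AF\|_\infty\le2R$, and $F^{(1)}=2BS=I$. In any flattening of $F^{(m)}$, some Hermite index lies on the side opposite to the value index. Lemma~\ref{l:multiplier}(i) with $L=\nabla F$ therefore gives $\|F^{(m)}\|\le2\sqrt{2^mm!}$.

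Let $\rho_0=1/(4t)$. Bernstein's inequality states that $|h'(0)|\le(n/\rho_0)\max_{[-\rho_0,\rho_0]}|h|$ for polynomials $h$ of degree at most $n$. By duality there is a signed measure $\tau$ on $[-\rho_0,\rho_0]$, of total variation at most $4tn$, with $\int h\,d\tau=h'(0)$ for all these $h$. This is the usual device for isolating a linear part in estimates of the $K$-convexity constant. Put $Z=\int O_\rho F\,\tau(d\rho)$. Then $\|AZ\|_\infty\le8Rtn$. The Hermite coefficients of $Z-G$ vanish up to order $n$, and so
\[
[Z-G]\le8tn\sum_{m>n}\big(\sqrt2\,t\rho_0\big)^m\le8tn2^{-n}.\qedhere
\]
\end{proof}

Truncating the spectrum of a random matrix and iterating on the remainder is the method by which Haagerup and Musat \cite{HM} prove noncommutative Khintchine inequalities. Here the remainder has to be controlled in all flattenings.

\begin{lemma}\label{l:matrix}
Let $H$ be a polynomial of degree at most $t$ with values in the symmetric $K\times K$ matrices, and suppose that $\|H^{(m)}\|\le\delta$ for all $m$. There is a symmetric matrix-valued function $V$ with $\|V(g)\|\le1/32$ for all $g$ and $[V-H]\lesssim\delta^2$.
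\end{lemma}

\begin{proof}
Let $\rho=1/(6t)$ and let $\tilde H$ be the polynomial with $O_\rho\tilde H=H$. Then $\|\tilde H^{(m)}\|\lesssim\delta$. With $\psi(s)=\sin(32s)/32$, applied to the spectrum, put
\[
V=O_\rho\psi(\tilde H),\qquad F=\psi(\tilde H)-\tilde H .
\]
The pointwise bound on $V$ is clear, and $V-H=O_\rho F$.

Since $|\psi(s)-s|\le32s^2$, we have $|FU|\le32|\tilde H^2U|$ for every vector $U$. Next let $N=\nabla\tilde H[U]$ be the derivative of $\tilde H$ in direction $U$. In an eigenbasis of $\tilde H$, the entries of $\nabla F[U]$ are those of $N$, multiplied by the divided differences of $\psi(s)-s$ at pairs of eigenvalues $\lambda,\lambda'$. These factors are at most $32(|\lambda|+|\lambda'|)$ in absolute value. Hence $|\nabla F[U]|\le64|\tilde HN|$.

Now let $U$ be a polynomial of degree at most $k$. Lemma~\ref{l:multiplier}(ii) applies to $L=\tilde H$ and to $L=\nabla\tilde H$. Using it twice, the second time column by column in the case of $\tilde HN$, we obtain
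\[
\|FU\|_2+\|\nabla F[U]\|_2\lesssim\delta^2(k+2t)^t\|U\|_2\lesssim\delta^22^k\|U\|_2 .
\]
Consider a flattening of $F^{(m)}$. If it separates the two matrix indices, apply Lemma~\ref{l:multiplier}(i) with $L=F$. Otherwise some Hermite index lies opposite to both of them, and we apply it with $L=\nabla F$. In either case we get $\|F^{(m)}\|\lesssim\delta^23^m\sqrt{m!}$, uniformly in $m$. Thus $[O_\rho F]\lesssim\delta^2\sum_m2^{-m}$.
\end{proof}

\subsection{Removing the error}
For a polynomial $P$ with terms of degrees $3,\dots,t$, we write $\Lambda_P(\theta)=\frac12|\theta|^2+P(\theta)$. We do not assume that $\Lambda_P$ consists of the cumulants of a distribution. The next lemma writes $\exp\Lambda_P$ as a mixture of shifted and contracted series of the same kind.

\begin{lemma}\label{l:step}
There is an absolute constant $c_0$ such that $\varepsilon=\frac12t^{-c_0t}$ has the following property. If $\|A\|\le1$ and $\|P\|\le\varepsilon$, then there is a random triple $(Z,S,P')$, taking finitely many values, with
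\begin{equation}\label{eq:step}
\exp\Lambda_P(\theta)\equiv\EE\exp\big(\langle Z,\theta\rangle+\Lambda_{P'}(S\theta)\big).
\end{equation}
Here $\|AZ\|_\infty\le Ct^3$, the matrix $S$ is positive definite with $\|S\|\le2/3$, and $\|P'\|\le\varepsilon$.
\end{lemma}

\begin{proof}
The constants implied by $\lesssim$ below do not depend on $c_0$, which is fixed at the end. Let $n$ be the smallest positive integer with $n2^{-n}\le\varepsilon^2$, and let $s=\sqrt3/2$. Let $Z$ be $s$ times the function from Lemma~\ref{l:vector}. Define the matrix-valued polynomial $H$ by
\[
H^{(m)}=m!\,s^{-m}P_{m+2},\qquad1\le m\le t-2,
\]
with all other coefficients zero, and take $V$ from Lemma~\ref{l:matrix}. Then
\[
Z=sG+Z_1,\quad V=H+V_1,\qquad[H]\lesssim\varepsilon,\quad[Z_1]+[V_1]\lesssim\varepsilon^2,\quad[sG]\le t .
\]
For large $c_0$, the numbers $[H]$, $[Z_1]$ and $[V_1]$ are at most one.

By the relation between moments and cumulants, $\EE\exp(\langle Z,\theta\rangle+\theta^TV\theta)\equiv\exp\Phi(\theta)$, where
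\[
\Phi(\theta)=\sum_{2\le i+2j\le t}\frac1{i!\,j!}\Big\langle\kappa(\underbrace{Z,\dots,Z}_{i},\underbrace{V,\dots,V}_{j}),\theta^{\otimes(i+2j)}\Big\rangle .
\]
Expand the cumulants by multilinearity. The terms that contain only $sG$ add up to $\frac38|\theta|^2$. The joint cumulant of $H$ with $i$ copies of $G$ is $H^{(i)}$, so the terms with one $H$ and otherwise only $sG$ add up to $P(\theta)$. Every other term contains $Z_1$, or $V_1$, or two copies of $H$. We bound these terms by Lemma~\ref{l:cumulant} and by $\|\EE V_1\|\le[V_1]$. For $Q=\frac38|\theta|^2+P-\Phi$ this gives
\[
\|Q\|\le\big([Z_1]+[V_1]+[H]^2\big)\sum_{i,j}\frac{(t+1)^i2^j}{i!\,j!}\lesssim\varepsilon^2 .
\]
Fix $c_0$ so large that $\|Q\|\le3^{-t}\varepsilon$. Then $n\le Ct\log t$, and hence $\|AZ\|_\infty\le Ct^3$.

Since $\Lambda_P=\Phi+\frac18|\theta|^2+Q$, we have
\[
\exp\Lambda_P(\theta)\equiv\EE\exp\big(\langle Z,\theta\rangle+\theta^TV\theta+\tfrac18|\theta|^2+Q(\theta)\big).
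\]
Both $V$ and $Q_2$ have norm at most $1/32$. So $\frac14I+2V+2Q_2$ has its eigenvalues in $[\frac18,\frac38]$, and its positive square root $S$ satisfies $\|S\|\le2/3$ and $\|S^{-1}\|\le3$. Put $P'(\theta)=\sum_{j\ge3}\langle Q_j,(S^{-1}\theta)^{\otimes j}\rangle$. Then \eqref{eq:step} holds, and $\|P'\|\le3^t\|Q\|\le\varepsilon$. Finally, \eqref{eq:step} prescribes only finitely many expectations. By Carath\'eodory's theorem, the distribution of the triple can be replaced by one on finitely many of its values.
\end{proof}

\begin{prop}\label{p:realize}
If $\|P\|\le\varepsilon$, then for every $A$ there is a random vector $X$ with $\|X\|_\infty\le Ct^3\|A\|$ and $\EE e^{\langle X,\theta\rangle}\equiv\exp\Lambda_P(A^T\theta)$.
\end{prop}

\begin{proof}
Assume that $A\ne0$, and start with $(X_0,A_0,P^0)=(0,A,P)$. Given $(X_m,A_m,P^m)$, draw $(Z,S,P')$ from Lemma~\ref{l:step}, applied to $A_m/\|A_m\|$ and $P^m$. Set
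\[
X_{m+1}=X_m+A_mZ,\qquad A_{m+1}=A_mS,\qquad P^{m+1}=P'.
\]
Then $\|A_m\|\le(2/3)^m\|A\|$, and summing a geometric series gives $\|X_m\|_\infty\le Ct^3\|A\|$. By \eqref{eq:step} and induction,
\[
\exp\Lambda_P(A^T\theta)\equiv\EE\exp\big(\langle X_m,\theta\rangle+\Lambda_{P^m}(A_m^T\theta)\big).
\]
The coefficients of $\Lambda_{P^m}(A_m^T\theta)$ tend to zero uniformly. Any weak limit point of the distributions of the $X_m$ therefore has the required moments.
\end{proof}

\begin{thm}\label{t:moments}
There is an absolute constant $C$ such that $c_t=C\sqrt{t\log t}$ has the following property for all $t\ge2$ and $K\ge1$. For every $K\times K$ matrix $\Sigma$ with $0\preceq\Sigma\preceq I$, some finitely supported distribution on $[-c_t,c_t]^K$ has the same mixed moments of total order at most $t$ as $\NN(0,\Sigma)$.
\end{thm}

\begin{proof}
We may assume that $t\ge4$. The truncated vector will carry all but a fraction $\lambda=t^{-6}$ of the variance, and the rest is used for the correction. Let $A=\Sigma^{1/2}$. Apply Lemma~\ref{l:truncation} with $R\le C\sqrt{t\log t}$ so large that $\|\Psi\|\le\varepsilon(2t^3)^{-t}$. Put
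\[
Q(\theta)=\Psi\big(\sqrt{1-\lambda}\,\theta\big),\qquad S=(\lambda I+2Q_2)^{1/2},\qquad P(\theta)=\sum_{j\ge3}\big\langle Q_j,(S^{-1}\theta)^{\otimes j}\big\rangle .
\]
As $\|Q_2\|\le\lambda/4$, we have $\|S\|\le2t^{-3}$ and $\|S^{-1}\|\le2t^3$. Hence $\|P\|\le\varepsilon$. By construction,
\[
\tfrac12|\theta|^2\equiv\log\EE e^{\sqrt{1-\lambda}\,\langle Y,\theta\rangle}+\Lambda_P(S\theta).
\]
Let $X'$ be independent of $Y$ and given by Proposition~\ref{p:realize} for $P$ and the matrix $AS$. Then $\|X'\|_\infty\le C$. The vector $X=\sqrt{1-\lambda}\,AY+X'$ satisfies $\|X\|_\infty\le R+C$ and $\EE e^{\langle X,\theta\rangle}\equiv\exp(\frac12\theta^T\Sigma\theta)$. Carath\'eodory's theorem gives finite support.
\end{proof}

\begin{cor}
If $g\sim\NN(0,\Sigma)$ with $\Sigma\preceq I$, then every real polynomial $h$ of degree at most $t$ satisfies $\EE h(g)\le\max_{[-c_t,c_t]^K}h$.
\end{cor}

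\begin{remark}
For $K=1$ and even $t$, any admissible bound satisfies $c_t^t\ge(t-1)!!$. So $c_t$ must be at least of order $\sqrt t$.
\end{remark}

\begin{remark}\label{r:gap}
Matching second moments does not by itself allow one to match fourth moments in a comparable cube. Let $K=2^m$, let $G'$ be standard normal in $\RR^m$, and consider the vector with coordinates $\langle s,G'\rangle/\sqrt m$, $s\in\{\pm1\}^m$. Replacing $G'$ by a random signed coordinate vector of length $\sqrt m$ matches its second moments within $[-1,1]^K$. A vector in $[-c,c]^K$ that matches its moments up to order four arises in the same way from some $Y$ with $\sum_i|Y_i|\le c\sqrt m$. H\"older's inequality gives $m=\EE|Y|^2\le(c\sqrt m)^{2/3}(3m)^{1/3}$, so $c^2\ge\frac13\log_2K$.
\end{remark}

\section{Spherical designs for multiple linear regression}\label{s:designs}

Separate the intercept from the slopes by writing
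\[
D=\begin{pmatrix}d_0&d^T\\ d&D_1\end{pmatrix},\qquad x^\circ=-D_1^{-1}d,\qquad\sigma_\circ^2=d_0-d^TD_1^{-1}d .
\]
Then $\sigma^2(x)=\sigma_\circ^2+(x-x^\circ)^TD_1(x-x^\circ)$. We assume that the point $x^\circ$ of smallest variance lies in the interior of $\mathcal X$, and put $\Delta=\diag(1-|x_k^\circ|)$. If the intercept is uncorrelated with the slopes, then $\Delta=I$ and $\sigma_\circ^2=d_0$.

\subsection{Arbitrary correlations}

\begin{lemma}\label{l:transfer}
Suppose that a finitely supported vector $X$ has the moments of $\NN(0,D_1^{-1})$ up to order $2r$, and that $\sigma_\circ\|\Delta^{-1}X\|_\infty\le\sqrt{2/(r+2)}$. Then there is a spherical design of order $r$ on $\mathcal X$.
\end{lemma}

\begin{proof}
Let $n$ be the even one of $r+1$ and $r+2$. Let $\zeta$ be independent of $X$ and distributed according to the Gauss--Hermite rule with $n$ nodes. It has standard normal moments up to order $2n-1>2r$. The nodes $\zeta_i$ are the zeros of the even polynomial $\He_n$, and $\sum_i\zeta_i^{-2}=-\He_n''(0)/\He_n(0)=n$. Since they come in pairs of opposite sign, $|\zeta|\ge\sqrt{2/n}$. Hence the random point $x=x^\circ+\sigma_\circ X/\zeta$ lies in $\mathcal X$.

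The vector
\[
w=\frac{\zeta}{\sigma_\circ}f(x)=\Big(\frac\zeta{\sigma_\circ},\ \frac\zeta{\sigma_\circ}x^\circ+X\Big)
\]
is linear in $(\zeta,X)$ and has the moments of $\NN(0,D^{-1})$ up to order $2r$. Let $\xi$ be the distribution of $x$ after reweighting in proportion to $(w^TDw)^r$. Then $\int u(x)^{\otimes2r}\xi(dx)$ is proportional to $\EE(D^{1/2}w)^{\otimes2r}$, and hence to $\int u^{\otimes2r}\omega(du)$. Contracting all indices in pairs shows that the factor is one.
\end{proof}

Put $\gamma_r=\frac12(r+2)c_{2r}^2$, so that $\gamma_r\le Cr^2\log(r+1)$.

\begin{thm}\label{t:design}
Let $K,r\ge1$. Suppose that $x^\circ$ lies in the interior of $\mathcal X$ and that
\[
\lambda_{\min}(\Delta D_1\Delta)\ge\gamma_r\,\sigma_\circ^2 .
\]
Then there is a spherical design of order $r$ on $\mathcal X$. The locally $D$-optimal designs for the full parameter are exactly the spherical designs of order $r$. Each of them is also $D$-optimal for each of the blocks $M_1,\dots,M_r$, even among all designs on $\RR^K$.
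\end{thm}

\begin{proof}
The matrix $\Sigma=\gamma_r\sigma_\circ^2(\Delta D_1\Delta)^{-1}$ satisfies $\Sigma\preceq I$. Take $X'$ from Theorem~\ref{t:moments} with $t=2r$. Then $X=\Delta X'/(\sqrt{\gamma_r}\,\sigma_\circ)$ satisfies the assumptions of Lemma~\ref{l:transfer}. The remaining claims follow from Lemma~\ref{l:optimal}, whose proof does not involve the design region.
\end{proof}

\begin{prop}\label{p:necessary}
Let $d=0$. If there is a spherical design of order $r$ on $\mathcal X$, then
\[
d_0\,(D_1^{-1})_{kk}\le\tan^2\frac{\pi}{2(r+1)}\qquad\text{for all }k.
\]
In particular, Theorem~\ref{t:design} fails if $\gamma_r$ is replaced by a number below $\cot^2\frac\pi{2(r+1)}\sim4r^2/\pi^2$.
\end{prop}

\begin{proof}
Let $\xi$ be spherical and let $\nu=\sigma^{-2r}\xi$. Then $\int f^{\otimes2r}d\nu$ is proportional to $\EE w^{\otimes2r}$ for $w\sim\NN(0,D^{-1})$. Put $v=d_0(D_1^{-1})_{kk}$ and write $1+ix_k/\sqrt v=\varrho e^{i\varphi}$ with $|\varphi|<\pi/2$. The pair $(w_0,w_k/\sqrt v)$ is rotation invariant. Hence $\int e^{2il\varphi}\varrho^{2r}d\nu=0$ for $1\le l\le r$.

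Let $\alpha=\pi/(r+1)$ and $h=\sum_{l=1}^rh_le^{2il\varphi}$ with $h_l=(-1)^l\sin(l\alpha)$. Since $\sum_lh_lh_{l+1}=-\cos\alpha\sum_lh_l^2$, we obtain
\[
\int(\cos2\varphi+\cos\alpha)|h|^2\varrho^{2r}\,d\nu=0,\qquad\int|h|^2\varrho^{2r}\,d\nu>0 .
\]
So $\cos2\varphi\le-\cos\alpha$ at some support point. At this point $1/v\ge\tan^2\varphi\ge\cot^2(\alpha/2)$. The last claim follows by taking for $D_1$ a multiple of the identity.
\end{proof}

\subsection{Diagonal and equi-correlated dispersion matrices}
For uncorrelated coefficients and the parameter $(\beta,D)$, the necessary condition is also sufficient.

\begin{cor}\label{c:diagonal}
Let $D=\diag(d_0,d_1,\dots,d_K)$. A spherical design of order two exists if and only if $d_k\ge3d_0$ for all $k\ge1$.
\end{cor}

\begin{proof}
Necessity is Proposition~\ref{p:necessary}. Conversely, let $\zeta_1,\dots,\zeta_K$ be independent, each equal to $0$ with probability $2/3$ and to each of $\pm\sqrt3$ with probability $1/6$. Let $x=0$ with probability $2/3$, and otherwise let $x_k=\zeta_k\sqrt{d_0/d_k}$ for all $k$. Then $x\in\mathcal X$. The fourth moment tensor of $D^{1/2}f(x)$ is $d_0^2/3$ times that of a standard normal vector. Reweighting in proportion to $\sigma^4(x)$ gives the design.
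\end{proof}

In the model of \cite{GHRS}, the optimality regions for the mean are separated by equality of the diagonal entries of $D^{-1}$. The ratio of these entries governs the higher orders as well.

\begin{cor}
Let $K\ge2$, $d=0$ and $D_1=(d_1-d_2)I+d_2\mathbf 1\mathbf 1^T$, and put
\[
v=\frac{d_0\,(d_1+(K-2)d_2)}{(d_1-d_2)(d_1+(K-1)d_2)} .
\]
A spherical design of order $r$ exists if $v\le1/(3\gamma_r)$, and none exists if $v>\tan^2\frac\pi{2(r+1)}$.
\end{cor}

\begin{proof}
We have $v=d_0(D_1^{-1})_{11}$, so the second claim is Proposition~\ref{p:necessary}. For the first, write $D_1^{-1}=a(I-\mathbf 1\mathbf 1^T/K)+a'\mathbf 1\mathbf 1^T$ with $a,a'>0$. Then $a/2+a'\le v/d_0$. Apply Theorem~\ref{t:moments} with $t=2r$ to the projection $I-\mathbf 1\mathbf 1^T/K$ and to a standard normal scalar. This gives independent $X'$ and $\zeta$. The vector $X=\sqrt a\,X'+\sqrt{a'}\,\zeta\mathbf 1$ has the moments of $\NN(0,D_1^{-1})$ up to order $2r$, and
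\[
d_0\|X\|_\infty^2\le d_0c_{2r}^2\big(\sqrt a+\sqrt{a'}\big)^2\le3vc_{2r}^2\le\frac2{r+2}.
\]
Now Lemma~\ref{l:transfer} applies.
\end{proof}

\section{Discussion}\label{s:discussion}

Under the eigenvalue condition of Theorem~\ref{t:design}, there is no conflict between designing for the mean of the random coefficients and designing for their dispersion or their higher moments up to order $r$. An unbounded design region would not improve any of these $D$-criteria. The threshold depends neither on the number of factors nor on the pattern of the correlations.

The condition is sufficient, and its order in $r$ is correct up to a logarithm. It does not characterize the matrices $D$ for which spherical designs exist. Remark~\ref{r:gap} shows that the underlying moment problems for $r=1$ and $r=2$ can differ by an unbounded factor. Our constants are large, and the proof gives neither small supports nor an efficient construction.

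For diagonal $\Sigma\preceq I$, products of Gauss--Hermite rules give a bound of order $\sqrt t$ in Theorem~\ref{t:moments}. For $t=2$, the result of \cite{LTY} shows that correlations do not increase the best bound. The logarithm in our proof arises because the iteration corrects only errors of size $t^{-Ct}$. We expect that it can be removed, and that the constant of Corollary~\ref{c:diagonal} persists under correlation.

\begin{conj}
Theorem~\ref{t:moments} holds with $c_t=C\sqrt t$. If the intercept is uncorrelated with the slopes and $D_1\succeq3d_0I$, then there is a spherical design of order two.
\end{conj}

\end{document}
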